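# The Price of Open-Loop Planning in Goal-Based Wealth Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a saver overpays by fixing all contributions in advance, as in the SCOP method of Halperin (2023). The saver starts from zero wealth, pays into a fund that follows a geometric Brownian motion, and must reach a target at time $T$ with probability $1-\alpha$. Contributions are not capped, withdrawals are excluded, and cost is expected present value. Let $\sigma$ be the volatility, $\mu\sigma^2$ the logarithmic growth rate of the discounted fund, and $\Lambda=\min(\sigma\sqrt T,1/|\mu|)$. For every drift and horizon, we prove that feedback lowers the minimal cost by a factor of exact order $1+\Lambda$, while exponential schedules are within a constant factor of the best fixed schedule. The constants depend only on $\alpha$. When $\sigma^2T\to\infty$ with $\alpha$ and $\mu\sigma\sqrt T$ fixed, we find all three minimal costs with their leading constants. In this limit, the optimal shape of a fixed schedule is a conditional law of the time of the market bottom, and exponential schedules lose the exponential of a relative entropy. For $\mu=0$, this limiting loss grows like $1/\alpha$ as $\alpha\to0$.

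## 1 Introduction

We study a saver who pays into a managed portfolio and wants to reach a target wealth at a given confidence level. Halperin (2023) [1] treated this problem for schedules $u_t=u_0e^{\xi t}$ chosen at the start. His method, Schrödinger Control Optimal Planning (SCOP), reduces the shortfall probability to a Schrödinger equation with the Morse potential. Its output is an efficient frontier of pairs $(u_0,\xi)$ that are *satisficing*, meaning that they meet the goal with the required probability.

This paper asks how much cheaper a satisficing plan can be than the best point on that frontier. There are two possible sources of savings. First, the schedule need not be exponential. Second, the plan need not be *open-loop*: contributions could react to the market, as in dynamic programming or reinforcement learning.

At a fixed confidence level, and without caps on contributions, we determine the order of both savings for every drift and horizon. The first is at most a constant factor. The second is a factor of order $1+\Lambda$, with $\Lambda$ as in the abstract. An explicit rule attains this order by paying only when the discounted price is near its lowest value so far, and a lower bound shows that no policy attains a better order. For long horizons and small drifts, we also compute the leading constants.

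Our problem differs from those of Browne (1999) [2] and Föllmer and Leukert (1999) [3], where the investor can both buy and sell, and the optimum replicates an option. Here each purchase is final. The suboptimality of fixed schedules goes back to Constantinides (1979) [4]. Numerical evidence in favor of feedback was given by Forsyth and Vetzal (2019) [5] for asset allocation, and by Estrada (2019) [6] for contributions. Calvet *et al.* (2023) [7] proved that certain price-dependent contributions lower the average purchase price. Brown (2021) [8] gave lognormal lower bounds on the wealth produced by a given schedule. We know of no earlier matching bounds on the value of feedback for contributions under a shortfall constraint.

Three of our ingredients come from elsewhere. Trading gradually at record prices is the principle of the one-way trading algorithms of El-Yaniv *et al.* (2001) [9]. Dividing a stake in proportion to probabilities is due to Kelly (1956) [10]. The Bessel process constant in our asymptotics was computed by Comtet, Monthus and Yor (1998) [11], who expanded the mean logarithm of an integrated geometric Brownian motion. In our terms, they treated one constant schedule. We need quantiles, with estimates that hold over all schedules and all feedback policies.

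Sect. 2 sets up the problem, Sect. 3 states the results, and Sect. 4 gives a summary. The proofs are in the appendices. Appendices A and B prove the two theorems, and Appendix C supplies the Brownian calculations on which they rely.

## 2 The cheapest contribution problem

### 2.1 The portfolio and the cost of a plan

As in [1], wealth follows
$$d\Pi_t=(\bar r\,\Pi_t+u_t)\,dt+\sigma\Pi_t\,dW_t,$$
and the goal is $P[\Pi_T<\hat\Pi]\le\alpha$, with $0<\alpha<1$. We take $\Pi_0=0$ and discount contributions at an arbitrary constant rate $\rho$.

We measure time in units of $1/\sigma^2$ and present values in units of $e^{-\rho T}\hat\Pi$. The horizon and the discounted log-price of the fund become
$$L=\sigma^2T,\qquad X_t=\mu t+W_t,\qquad \mu=\frac{\bar r-\rho}{\sigma^2}-\frac12 .$$

A *plan* is a finite nonnegative random measure $U$ on $[0,L]$ that records the discounted contributions. We require $U[0,t]$ to be adapted to a filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion. Lump sums and randomization are thus allowed. The ratio of terminal wealth to the target, and the cost of the plan, are
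$$G=\int_{[0,L]}e^{X_L-X_t}\,U(dt),\qquad |U|=E\,U[0,L].$$
A plan is *satisficing* if $P[G<1]\le\alpha$. Let
$$c_{\rm fb}\le c_{\rm det}\le c_{\rm exp}$$
be the infima of $|U|$ over all satisficing plans, over deterministic ones, and over those with a deterministic exponential density. The last class consists of the schedules of [1], with any $u_0>0$ and any real $\xi$.

### 2.2 From terminal wealth to the market bottom

Define
$$\ell_t=-\min_{s\le t}X_s,\qquad R_t=X_t+\ell_t,\qquad M=R_L,$$
and let $\theta$ be the time of the minimum of $X$ on $[0,L]$. Thus $R_t$ is the height of the log-price above its record low, and $e^M$ is the return on a payment made at the bottom.

By time reversal, $M$ has the law of the maximum of $X$, so for $x\ge0$
$$P[M\le x]=\Phi\Big(\frac{x-\mu L}{\sqrt L}\Big)-e^{2\mu x}\,\Phi\Big(-\frac{x+\mu L}{\sqrt L}\Big).\tag{1}$$
Here $\Phi$ is the standard normal distribution function. Let $f$ be the density of $M$, and define $m$ by $P[M\le m]=\alpha$. Then $e^{-m}$ is the smallest fixed budget that would suffice for a saver who knew $\theta$ in advance.

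We also use the functions
$$p_s(x)=\frac{e^{-(x-\mu s)^2/2s}}{\sqrt{2\pi s}},\qquad n_s(x)=\frac{2x}{s}\,p_s(x),\qquad h_s(y)=\frac ys\,p_s(-y),$$
$$a(s)=\int_0^\infty h_s(y)\,dy=\frac{E X_s^-}{s},$$
where $x^\pm=\max(\pm x,0)$. The function $s\mapsto h_s(y)$ is the density of the first passage time to $-y$. Hence $\int_0^\infty h_s(y)\,ds\le1$, and $a(t)$ is the derivative of $E\ell_t$. By Shepp (1979) [12],
$$(\theta,\ell_L,M)\ \text{ has density }\ h_t(y)\,n_{L-t}(x).\tag{2}$$

### 2.3 The Morse threshold

The value of feedback is governed by
$$\Lambda=\min\big(\sqrt L,\ 1/|\mu|\big).$$
This parameter has a simple meaning in the language of [1]. The Morse potential there has a bound state exactly when $(\xi-\bar r)/\sigma^2+1/2$ is positive. For a schedule that is flat in present value, so that $\xi=\rho$, this number is $-\mu$. Therefore $\Lambda$ is largest at the threshold where the first bound state appears.

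## 3 Optimization over all plans: the value of feedback

### 3.1 All drifts and horizons

We write $\asymp$ when the ratio of two quantities lies between positive constants that depend only on $\alpha$.

**Theorem 1.** *Fix $\alpha\in(0,1)$. For all $L>0$ and all real $\mu$,*
$$c_{\rm fb}\asymp e^{-m}(1+\Lambda),\qquad c_{\rm det}\asymp c_{\rm exp}\asymp e^{-m}(1+\Lambda)^2 .$$
*Moreover, there is a satisficing plan whose total outlay is at most $C(\alpha)\,e^{-m}(1+\Lambda)$ on every path. Its payment rate never exceeds that of a satisficing exponential plan of cost at most $C(\alpha)\,e^{-m}(1+\Lambda)^2$.*

Relative to the hindsight budget $e^{-m}$, not knowing the future costs one factor $1+\Lambda$. Ignoring the past costs a second such factor. The last part of the theorem shows that this order of gain requires neither rare large outlays nor lump sums.

An initial wealth can be treated as a compulsory payment at time zero. If it is counted in the cost, the orders in Theorem 1 hold with that amount added to their right-hand sides.

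### 3.2 Long horizons and leading constants

Now fix a real number $\gamma$, set $\mu=\gamma/\sqrt L$, and let $L\to\infty$. A bar denotes a quantity of Sect. 2.2 computed with horizon $1$ and drift $\gamma$. For example, $m=\bar m\sqrt L$. For $0<t<1$, put
$$\lambda(t)=\frac{\bar n_{1-t}(\bar m)}{\bar f(\bar m)},\qquad \nu(t)=\bar a(t)\,\lambda(t).$$
The function $\lambda$ extends continuously to $[0,1]$. By (2), $\nu$ is the density of $\theta/L$ given $M=m$. It describes the time of the market bottom in the scenarios on the border between success and failure.

Let $\gamma_E$ be Euler's constant, and define
$$S(\varphi)=-\int_0^1\nu(t)\log\varphi(t)\,dt,\qquad J_*=2e^{\gamma_E}.$$
Let $\varphi_\zeta$ be the probability density on $[0,1]$ proportional to $e^{\zeta t}$. Both $S(\nu)$ and $S(\lambda)$ are finite. The minimum of $S(\varphi_\zeta)$ over $\zeta$ is attained, because the mean of $\nu$ lies in $(0,1)$.

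**Theorem 2.** *Fix $\alpha$ and $\gamma$, and let $L\to\infty$ with $\mu=\gamma/\sqrt L$.*

*(a) The minimal costs satisfy*
$$c_{\rm fb}\sim e^{-m}\sqrt L\;e^{S(\lambda)},\qquad c_{\rm det}\sim\frac{e^{-m}L}{J_*}\,e^{S(\nu)},\qquad c_{\rm exp}\sim\frac{e^{-m}L}{J_*}\,\min_\zeta e^{S(\varphi_\zeta)}.$$
*In particular, $\log(c_{\rm exp}/c_{\rm det})$ tends to the relative entropy $\min_\zeta\int_0^1\nu\log(\nu/\varphi_\zeta)\,dt$.*

*(b) Let $\varphi$ be a continuous, strictly positive probability density on $[0,1]$, and let $\kappa>e^{S(\varphi)}/J_*$. There is a constant $H$ such that, for all large $L$, the schedule $\kappa e^{-m}\varphi(t/L)\,dt$ is satisficing and remains so when all payments at times with $R_t>H$ are cancelled. The remaining payments cost a fraction $O(L^{-1/2})$ of the schedule.*

In this limit, a fixed schedule is a Kelly bet on the *time* of the bottom, which ranges over an interval of length $L$. A feedback plan can bet on its *level*, whose spread is only of order $\sqrt L$. Part (b) applies to exponential plans within any prescribed percentage of $c_{\rm exp}$. Almost all of the money in such a plan can be withheld while still meeting the confidence level.

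### 3.3 An explicit example

**Corollary.** *Let $\mu=0$, so that $\bar m=\Phi^{-1}((1+\alpha)/2)$. Then $\nu$ is the density of $\tau=\mathcal N^2/(\mathcal N^2+\bar m^2)$, where $\mathcal N$ is standard normal. For fixed $\alpha$,*
$$\lim_{L\to\infty}\frac{c_{\rm det}}{\sqrt L\,c_{\rm fb}}=\sqrt{\frac\pi2}\,\exp\Big(-\gamma_E+\tfrac12E\log\tau\Big).$$
*As $\alpha\to0$, this limit tends to $\sqrt{\pi/2}\,e^{-\gamma_E}\approx0.70$, while*
$$\lim_{L\to\infty}\frac{c_{\rm exp}}{c_{\rm det}}\ \sim\ \frac{e^{(1-3\gamma_E)/2}}{4\sqrt\pi\;\alpha}.$$

So no constant independent of $\alpha$ bounds the loss of exponential schedules relative to other fixed schedules.

## 4 Summary

In the model of Sect. 2, at a fixed confidence level, the cost of the best SCOP plan can be reduced by a factor of order $1+\Lambda$, and by no larger order. Up to a constant factor, all of this gain comes from feedback. In the long-horizon limit of Theorem 2, the leading constants follow from the law of the market bottom in borderline scenarios.

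We have not made the constants in Theorem 1 explicit, and Theorem 2 is asymptotic. Our results therefore give no numerical saving for the example of [1], which has $L=1.8$ and bounded contributions. The lower bounds on cost do remain valid under any further constraints on the plan.

Two questions are left open. One is whether $c_{\rm exp}/c_{\rm det}=O(1/\alpha)$ uniformly in drift and horizon. The other is the leading constant of the feedback cost when the budget must hold on every path.

## Appendix A: Bounds for all drifts and horizons

This appendix proves Theorem 1. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line.

### A.1 Brownian facts and scales

We use three standard facts. See Asmussen, Glynn and Pitman (1995) [13] for the first, and Revuz and Yor (1999) [14] for the others. The case of nonzero drift follows by Girsanov's theorem.

**(F1) Decomposition at the minimum.** Put $\Delta_t=X_t+\ell_L$. Given $(\theta,\ell_L,M)=(t,y,x)$, the paths $(\Delta_{t-r})_{0\le r\le t}$ and $(\Delta_{t+r})_{0\le r\le L-t}$ are independent three-dimensional Bessel bridges from $0$ to $y$ and from $0$ to $x$. A bridge of length $s$ from $0$ to $x$ has the law of
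$$\big|\,(r/s)\,x\,\mathbf e_1+\mathbf W_r-(r/s)\mathbf W_s\,\big|,\qquad 0\le r\le s,\tag{A.1}$$
where $\mathbf W$ is a Brownian motion in $\mathbb R^3$ and $\mathbf e_1$ is a unit vector.

**(F2) Last-exit formula.** For a continuous adapted process $A$ and a Borel function $F\ge0$,
$$E\,F(\theta,A_\theta,M)=E\int_0^L\!\!\int_0^\infty F(t,A_t,x)\,n_{L-t}(x)\,dx\,d\ell_t .$$

**(F3) Reflection principle.** The pair $(\ell_t,R_t)$ has density $2e^{2\mu r}h_t(y+r)$ at $(y,r)$. The transition density of $X$ killed at zero is
$$k_s(r,x)=p_s(x-r)\big(1-e^{-2rx/s}\big).$$
As a function of $r$, this is also the density of $x-X_s$ on the event $\{\max_{[0,s]}X<x\}$. For $0\le r<x$, it satisfies
$$k_s(r,x)\le\min\Big\{p_s(x-r),\ \frac{rx}{x-r}\,n_s(x-r)\Big\}.\tag{A.2}$$

Differentiating (1) gives
$$f(x)=2p_L(x)-2\mu e^{2\mu x}\,\Phi\Big(-\frac{x+\mu L}{\sqrt L}\Big)\le L^{-1/2}+2\mu^- .\tag{A.3}$$
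The same bound, with $t$ in place of $L$, holds for the density of $R_t$.

Let $\Sigma=\sqrt L$ if $\mu\ge0$, and $\Sigma=\Lambda$ if $\mu<0$. This is the spread of $M$, and $\Sigma\ge\Lambda$. The next lemma is proved in Appendix C.

**Lemma 1.**

*(a) We have $f\le C/\Sigma$ and $m\asymp\Sigma^2/\Lambda$. There is $c_0=c_0(\alpha)>0$ such that $c_0\Sigma\le m/4$ and $f\ge c/\Sigma$ on $[m-c_0\Sigma,\,m+c_0\Sigma]$.*

*(b) For $x\ge m/4$ and $s>0$,*
$$p_s(x)\le\frac C\Sigma,\qquad n_s(x)\le\frac{C}{\Sigma\Lambda}\,e^{-(\mu^-)^2s/2}.$$

*(c) If $q$ is the $\alpha$-quantile of $X_L$, then $m\le q^++C\Lambda$.*

### A.2 Lower bounds on the cost

The next lemma bounds the chance of success in scenarios where $M$ is small. The bound is linear in the cost for a general plan, but grows only as its square root for a deterministic plan.

**Lemma 2.** *Let $b\ge3m/4$. Every plan satisfies*
$$P[G\ge1,\ M<b]\le\frac{C\,|U|e^b}{\Sigma(1+\Lambda)}.\tag{A.4}$$
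*There is $\Lambda_0=\Lambda_0(\alpha)$ such that, if $U$ is deterministic, $\Lambda\ge\Lambda_0$ and $|U|e^b\le\Lambda^2$, then*
$$P[G\ge1,\ M<b]\le\frac{C\sqrt{|U|e^b}}{\Sigma\Lambda}.\tag{A.5}$$

*Proof.* Put $Y_t=X_L-X_t$ and $M_t'=X_L-\min_{[t,L]}X$, so that $M'_t\le M$. The pair $(Y_t,M_t')$ is independent of $\mathcal F_t$. By time reversal and (F3), $b-Y_t$ has density $k_{L-t}(r,b)$ on $\{M_t'<b\}$.

For $r\le b/2$, Eq. (A.2) and Lemma 1(b) bound this density by $C(1+r)/(\Sigma(1+\Lambda))$. Treating $r>b/2$ separately, we obtain for all $z\ge0$
$$E[e^{Y_t};\,M_t'<b,\ Y_t<b-z]\le\frac{Ce^b}{\Sigma(1+\Lambda)}\int_z^\infty(1+r)e^{-r}dr+e^{\,b-\max(z,b/2)}.$$
The last term also covers $t=L$. It is at most $e^{b-z/2}e^{-b/4}$, and $b\ge c\Sigma\ge c\Lambda$. Hence
$$E[e^{Y_t};\,M_t'<b,\ Y_t<b-z]\le\frac{Ce^{\,b-z/2}}{\Sigma(1+\Lambda)}.\tag{A.6}$$
Since $U$ is adapted, optional projection gives
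$$E[G;\,M<b]\le E\int E[e^{Y_t};\,M'_t<b]\;U(dt).$$
Now (A.4) follows from (A.6) with $z=0$ and Markov's inequality.

For (A.5), put $N=\sqrt{|U|e^b}$, which we may assume positive, and
$$\psi(y)=\min\Big(1,\frac{2+y}N\Big),\qquad\beta(y)=-2\log\psi(y).$$
The function $y+\beta(y)$ is nondecreasing on $[0,\infty)$, and $\int_0^\infty\beta\le2N$. Take $\Lambda_0\ge8$ so large that $\beta\le2\log\Lambda\le m/2$.

By (2) and Lemma 1(b), the density of $(\ell_L,M)$ is at most $C/(\Sigma\Lambda)$ where $M\ge m/4$. Therefore
$$P[\,b-\beta(\ell_L)\le M<b\,]\le\frac{CN}{\Sigma\Lambda}.\tag{A.7}$$

On the event $\{M<b-\beta(\ell_L)\}$, monotonicity gives $X_L+\ell_t+\beta(\ell_t)<b$ for all $t$. Equivalently, $Y_t<b-R_t-\beta(\ell_t)$. Conditioning on $\mathcal F_t$ and using (A.6), we get
$$E[e^{Y_t};\,M<b-\beta(\ell_L)]\le\frac{Ce^b}{\Sigma\Lambda}\,E\big[e^{-R_t/2}\psi(\ell_t)\big].$$

We claim that the last expectation is at most $C/N$. For $t\le1$ this follows from $E\ell_1\le C$. For $t\ge1$, we use (F3), the bound $|\mu|\le1/8$ and the monotonicity of $\psi$:
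$$E\big[e^{-R_t/2}\psi(\ell_t)\big]\le2\int_0^\infty e^{-r/4}dr\int_0^\infty h_t(y)\psi(y)\,dy=\frac8t\,E\big[X_t^-\psi(X_t^-)\big].$$
If $1\le t\le\Lambda^2$, then $EX_t^2\le2t$, and $\psi(y)\le(2+y)/N$ proves the claim. If $t\ge\Lambda^2$, then $\psi\le1$ gives the bound $8(t^{-1/2}+|\mu|)\le16/\Lambda\le16/N$.

Integrating against the deterministic measure $U$ now gives
$$E[G;\,M<b-\beta(\ell_L)]\le\frac{CN}{\Sigma\Lambda}.$$
Markov's inequality and (A.7) prove (A.5). ∎

A satisficing plan has $P[G\ge1]\ge P[M\ge m]$. So for $b>m$,
$$P[m\le M<b]\le P[G\ge1,\ M<b].$$

If $\Sigma\le1$, take $b=m+c_0\Sigma$. The left side is at least $c$ and the right side is at most $|U|e^b$. Thus $|U|\ge ce^{-m}$, which suffices because $\Lambda\le1$.

If $\Sigma>1$, take $b=m+c_0$. The left side is at least $c/\Sigma$, so (A.4) gives $|U|\ge ce^{-m}(1+\Lambda)$. For deterministic $U$ and $\Lambda\ge\Lambda_0$, either $|U|e^b>\Lambda^2$ or (A.5) applies. In both cases $|U|\ge ce^{-m}\Lambda^2$. For $\Lambda<\Lambda_0$ we use $c_{\rm det}\ge c_{\rm fb}$. This proves the lower bounds.

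### A.3 A plan that attains the bounds

As its growth rate tends to $-\infty$ or $+\infty$, an exponential plan of cost $\kappa$ has $G\to\kappa e^{X_L}$ or $G\to\kappa$, almost surely. Hence some exponential plan of cost $2e^{-q^+}$ is satisficing. By Lemma 1(c), this cost is at most $2e^{C\Lambda}e^{-m}$. This proves the upper bounds when $\Lambda$ is bounded in terms of $\alpha$, so we now assume that $\Lambda$ is large.

Let $w(t)=e^{-t/\Lambda^2}$ if $\mu\ge0$, and $w(t)=e^{-(L-t)/\Lambda^2}$ if $\mu<0$. For $b\ge m/2>1$, define
$$A_t=\int_0^tw(s)\,\mathbf 1\{R_s\le1\}\,ds,\qquad U(dt)=e^{-b}\,e^{-A_t/\Lambda}\,dA_t .$$
This plan spends at most $e^{-b}\Lambda$ on every path. It is dominated by the exponential plan $e^{-b}w(t)\,dt$, whose cost is at most $e^{-b}\Lambda^2$. It remains to show that $U$ is satisficing for some $b\ge m-C$.

On $\{M\ge b\}$, let $D$ be the smaller of $1$ and the first $r>0$ with $\Delta_{\theta+r}=1$. On $[\theta,\theta+D]$ we have $R_t\le1$, $w(t)\ge w(\theta)/e$ and $A_t\le A_\theta+1$. The payments in this interval give
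$$\log G\ge M-b'-V_1-V_2-V_3,$$
where
$$b'=b+3,\qquad V_1=\log\frac1{w(\theta)},\qquad V_2=\frac{A_\theta}\Lambda,\qquad V_3=\log\frac1D .$$
Consequently,
$$P[G<1]\le P[M<b']+P_1+P_2+P_3,\qquad P_i=P[\,b'\le M<b'+3V_i\,].\tag{A.8}$$
We show that each $P_i$ is at most $C/\Sigma$, uniformly in $b\ge m/2$.

Put $g(t)=e^{-(\mu^-)^2(L-t)/2}$. For $0<t\le L$, the definitions give
$$a(t)\le t^{-1/2}e^{-(\mu^+)^2t/2}+\mu^-,\qquad e^{-\mu^2t/2}\le2e^{-t/(2\Lambda^2)}.\tag{A.9}$$
Also, if $0\le\chi\le C$ and $\int\chi\le C\Lambda^2$, then splitting the integral at $t=\Lambda^2$ gives
$$\int_0^\infty\chi(t)\,\big(t^{-1/2}+\Lambda^{-1}\big)\,dt\le C\Lambda .\tag{A.10}$$

*The term $P_1$.* By (A.9), $g(t)a(t)\le2\sqrt{w(t)}\,(t^{-1/2}+\Lambda^{-1})$. Thus (2), Lemma 1(b) and (A.10) give
$$P_1\le\frac C{\Sigma\Lambda}\int_0^Lg(t)\,a(t)\log\frac1{w(t)}\,dt\le\frac C\Sigma .$$

*The term $P_2$.* By (F2) and Lemma 1(b),
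$$P_2\le\frac C{\Sigma\Lambda^2}\,E\int_0^Lg(t)A_t\,d\ell_t=\frac C{\Sigma\Lambda^2}\,E\int_0^LE\Big[\int_s^Lg\,d\ell\ \Big|\ \mathcal F_s\Big]\,dA_s .$$
By the Markov property, followed by (A.9) and (A.10), the conditional expectation is
$$\int_s^Lg(t)\int_{R_s}^\infty h_{t-s}(y)\,dy\,dt\le\int_s^Lg(t)\,a(t-s)\,dt\le C\Lambda .$$
Eqs. (A.3) and (A.10) give $EA_L\le C\Lambda$. Hence $P_2\le C/\Sigma$.

*The term $P_3$.* Condition on $M=x>1$ and $L-\theta=s$. Suppose first that $s\ge x$. For $\varepsilon\le1/2$, Eq. (A.1) shows that $D<\varepsilon$ requires $\sup_{r\le\varepsilon}|\mathbf W_r-(r/s)\mathbf W_s|\ge1/2$. The second moment of this supremum is at most $C\varepsilon$. So for all $\varepsilon>0$,
$$P[D<\varepsilon\mid M=x,\ L-\theta=s]\le C\varepsilon\qquad(s\ge x>1).\tag{A.11}$$
These values of $(s,x)$ contribute at most $C\int_0^\infty f(b'+y)e^{-y/3}dy\le C/\Sigma$ to $P_3$.

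If $s<x$, then $x-\mu s\ge x/2$, so $n_s(x)\le Cx^{-2}e^{-x/16}$. By (A.9), the integral of $a$ over an interval of length at most $x$ is at most $3x$. These values therefore contribute at most $Ce^{-m/32}\le C/\Sigma$.

Finally, take $b'=m-B$. For $0<B\le c_0\Sigma$, Lemma 1(a) and (A.8) give
$$P[G<1]\le\alpha-\frac{cB}\Sigma+\frac C\Sigma .$$
We choose $B=C/c$, which is allowed once $\Lambda$ is large in terms of $\alpha$. This proves Theorem 1. ∎

## Appendix B: Asymptotic expansion of the success probability

This appendix proves Theorem 2. Constants may now depend on $\gamma$ and on fixed parameters of the plans, but not on $L$. Both $\Sigma$ and $\Lambda$ are of order $\sqrt L$. Brownian scaling gives
$$f(m)=\frac{\bar f(\bar m)}{\sqrt L},\qquad a(tL)=\frac{\bar a(t)}{\sqrt L},\qquad n_{sL}(x\sqrt L)=\frac{\bar n_s(x)}L .$$

### B.1 Reduction to a logarithmic criterion

Let $s_0=L^{3/4}$ and $L'=L-s_0$. In this appendix, $\theta$ is the time of the minimum on $[0,L']$, $\ell=\ell_{L'}$, and $\Delta_t=X_t+\ell$. Define
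$$Z=e^m\int_{[0,L']}e^{-\Delta_t}\,U(dt),\qquad dQ=\frac{k_{s_0}(R_{L'},m)}{f(m)}\,dP\quad\text{on }\mathcal F_{L'} .$$
By the Markov property, $Q$ is the conditional law given $M=m$, restricted to the event that the overall minimum occurs before $L'$. Thus (F1) describes the path under $Q$. The variable $\theta/L$ has density $\nu$ on $[0,L'/L]$, and the total mass of $Q$ tends to $1$.

**Lemma 3.** *Consider plans with $|U|\le L^2e^{-m}$.*

*(a) For each fixed $B\in(0,\infty]$,*
$$P[G\ge1,\ M\ge m-B]\le1-\alpha+f(m)\Big(E_Q\min\{\log(Z+1/L),B\}+o(1)\Big).$$

*(b) If $E\log^2Z=O(\log^2L)$, then*
$$P[G\ge1]\ge1-\alpha+f(m)\big(E_Q\log Z-o(1)\big).$$

*Proof.* Put $\tilde M=R_{L'}+X_L-X_{L'}$, so that $\tilde M\le M$. Let $\mathcal E$ be the event that $X$ oscillates by at most $m/8$ on $[L',L]$. Its complement has probability $O(e^{-cL^{1/4}})$.

On $\mathcal E\cap\{M\ge m/2\}$, the path stays at least $3m/8$ above its overall minimum throughout $[L',L]$, so $M=\tilde M$. In particular, $P[\tilde M\ge m]=1-\alpha+O(e^{-cL^{1/4}})$.

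Let $V$ be $\mathcal F_{L'}$-measurable. Since $|p_{s_0}'|\le C/s_0$, conditioning on $\mathcal F_{L'}$ and applying Taylor's formula gives
$$P[\tilde M+V\ge m]=P[\tilde M\ge m]+E\big[V\,p_{s_0}(m-R_{L'})\big]+O(EV^2/s_0).$$
The difference $p_{s_0}(m-r)-k_{s_0}(r,m)$ is $O(e^{-cL^{1/4}})$ uniformly in $r\ge0$, as one sees by separating $r\le m/2$ from $r>m/2$. So if $EV^2=O(\log^2L)$, then
$$P[\tilde M+V\ge m]=1-\alpha+f(m)\big(E_QV+o(1)\big).\tag{B.1}$$
Part (b) follows with $V=\log Z$, because $G\ge e^{\tilde M-m}Z$.

For (a), we have $U[0,L]\le L^4e^{-m}$ outside an event of probability at most $L^{-2}$. When this bound holds, $G\ge1$ forces $M\ge m-4\log L\ge m/2$. On $\mathcal E$, we then have $M=\tilde M$ and
$$1\le G\le e^{M-m}\big(Z+L^4e^{-3m/8}\big)\le e^{\tilde M-m}(Z+1/L).$$
Apply (B.1) with $V=\min\{\log(Z+1/L),B\}$. Its moment condition holds because $V\ge-\log L$ and $Ee^V\le L^2+1$. ∎

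### B.2 Feedback plans

Given $M=m$, the rescaled path $X_{tL}/\sqrt L$ has a law that does not depend on $L$. It is continuous and has a unique, negative minimum. Hence $Q[\ell\le L^{1/4}]\to0$, and
$$\max\big\{|t-\theta|/L:\ t\le L',\ \Delta_t\le L^{1/4}\big\}\to0\quad\text{in }Q\text{-measure}.\tag{B.2}$$
Fix $\eta>0$ and write $\lambda_\eta=\lambda+\eta$.

*Upper bound.* Let $\kappa=e^{S(\lambda)}$. Pay $\kappa\eta e^{-m}$ at time zero, and afterwards use
$$U(dt)=\kappa e^{-m}\lambda_\eta(t/L)\,d\ell_t .$$
Since $\int\bar a\lambda=1$, the cost is $\kappa e^{-m}\big[\eta+\sqrt L\,(1+\eta\int_0^1\bar a)\big]$. Also,
$$Z=\kappa\Big[\eta e^{-\ell}+\int_0^{L'}\lambda_\eta(t/L)\,e^{-(\ell-\ell_t)}\,d\ell_t\Big].$$
The bracket is a weighted average with total weight $1$, so $\kappa\eta\le Z\le\kappa\max\lambda_\eta$. Times with $\Delta_t>L^{1/4}$ carry weight at most $e^{-L^{1/4}}$. By (B.2) and bounded convergence,
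$$E_Q\log Z\to\log\kappa-S(\lambda_\eta)>0 .$$
Lemma 3(b) shows that the plan is satisficing for large $L$. Letting $\eta\to0$ gives the upper bound on $c_{\rm fb}$.

*Lower bound.* Take satisficing plans of cost $\kappa_Le^{-m}\sqrt L$ along a sequence $L\to\infty$. By Theorem 1, it is enough to treat the case $\kappa_L\to\kappa\in(0,\infty)$. Lemma 3(a) with $B=\infty$ gives $\liminf E_Q\log(Z+1/L)\ge0$. Define
$$Y=\max\big\{\lambda_\eta(t/L):\ t\le L',\ \Delta_t\le L^{1/4}\big\}.$$
By (B.2), $E_Q\log Y\to-S(\lambda_\eta)$. We claim that
$$E_Q[Z/Y]\le\kappa+o(1).\tag{B.3}$$

Payments with $\Delta_t>L^{1/4}$ contribute $o(1)$, because $Y\ge\eta$ and $dQ/dP\le C\sqrt L$. For the others, fix $t\le L'$ and condition on $\mathcal F_t$. We may assume that $r=R_t\le L^{1/4}$, since $R_t\le\Delta_t$.

If no new minimum follows $t$, then $\Delta_t=r$ and $Y\ge\lambda_\eta(t/L)$. Otherwise $\theta=s>t$, $\Delta_t=y>r$ and $Y\ge\lambda_\eta(s/L)$. Applying (F3) and (2) to the path after $t$, we obtain
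$$\begin{aligned}&E\Big[k_{s_0}(R_{L'},m)\,\frac{e^{-\Delta_t}}Y\,\mathbf 1\{\Delta_t\le L^{1/4}\}\ \Big|\ \mathcal F_t\Big]\\&\qquad\le e^{-r}\,\frac{k_{L-t}(r,m)}{\lambda_\eta(t/L)}+\int_r^\infty e^{-y}\int_t^{L'}h_{s-t}(y)\,\frac{n_{L-s}(m)}{\lambda_\eta(s/L)}\,ds\,dy .\end{aligned}$$

Since $n_{L-s}(m)=\bar f(\bar m)\lambda(s/L)/L$, the second term is at most $e^{-r}\bar f(\bar m)/L$. The function $\bar n_s(x)$, extended by zero at $s=0$, is uniformly continuous on $[0,1]\times[\bar m/2,\bar m]$. So for large $L$, uniformly in $t$ and $r\le L^{1/4}$, Eq. (A.2) bounds the first term by $re^{-r}\bar f(\bar m)/L$.

Because $(1+r)e^{-r}\le1$, the sum is at most $\bar f(\bar m)/L=f(m)/\sqrt L$. We divide by $f(m)$ and integrate against $e^mU$, using optional projection. This proves (B.3).

Now apply the inequality $\log z\le\log(\kappa Y)+z/(\kappa Y)-1$ to $z=Z+1/L$. It gives $0\le\log\kappa-S(\lambda_\eta)$. Letting $\eta\to0$ yields $\kappa\ge e^{S(\lambda)}$, as required.

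### B.3 The path near its minimum

Let $(\mathcal R_r)_{r\in\mathbb R}$ consist of two independent three-dimensional Bessel processes started at zero, one in each time direction. Put
$$J_{K,H}=\int_{-K}^Ke^{-\mathcal R_r}\,\mathbf 1\{\mathcal R_r\le H\}\,dr,\qquad J=J_{\infty,\infty}.$$
We use the following result from [11, Sect. 2.5]. The variable $J/4$ is distributed as the sum of two independent hitting times of $1$ by a two-dimensional Bessel process started at zero, and $E\log(J/4)=\gamma_E-\log2$. In particular, $EJ=4$ and
$$E\log J=\log J_* .$$
The argument for (A.11) shows that $\log J_{1,1}$ is integrable. By monotone convergence, $E\log J_{K,H}\uparrow\log J_*$ as $K,H\to\infty$.

For small $\delta>0$, let
$$\Omega_\delta=\big\{\delta\le\theta/L\le1-\delta,\ \ \delta\le\ell/\sqrt L\le1/\delta\big\}.$$
By scaling, for large $L$ the law of $(\theta/L,\ell/\sqrt L)$ under $Q$, restricted to $\Omega_\delta$, does not depend on $L$. Write $Q[\Omega_\delta]=1-\varepsilon_\delta$. Then $\varepsilon_\delta\to0$ as $\delta\to0$. The next lemma is proved in Appendix C.

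**Lemma 4.** *Fix $\delta$ and $K$. The following hold under $Q$ conditioned on $(\theta,\ell)$, uniformly over the values allowed by $\Omega_\delta$.*

*(a) The law of $(\Delta_{\theta+r})_{|r|\le K}$ converges in total variation to that of $(\mathcal R_r)_{|r|\le K}$.*

*(b) For $t\in[0,L']$, the expectation of $e^{-\Delta_t}$ is at most $C_\delta|t-\theta|^{-3/2}$.*

### B.4 Open-loop plans

*Upper bounds and part (b).* Let $\varphi$ and $\kappa$ be as in Theorem 2(b). Choose finite $K,H\ge1$ such that
$$\log\kappa-S(\varphi)+E\log J_{K,H}>0,\tag{B.4}$$
and consider the plan
$$U(dt)=\kappa e^{-m}\varphi(t/L)\,\mathbf 1\{R_t\le H\}\,dt .$$
By (A.3), its cost is $O(e^{-m}\sqrt L)$.

We first check the moment condition of Lemma 3(b). Clearly $Z\le CL$. Since $R_t\le\Delta_t$, the variable $Z$ is at least a constant times the Lebesgue measure of $\{t\le L':\Delta_t\le1\}$. If this measure is less than $\varepsilon\le1$, then $X$ oscillates by more than $1$ on some interval of length $\varepsilon$. A fourth-moment bound on $O(L/\varepsilon)$ intervals of length $2\varepsilon$ shows that this has probability at most $CL\varepsilon$. Hence $E\log^2Z=O(\log^2L)$.

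Under $Q$, we have $Z\ge c\min(D,L'-\theta)$, with $D$ as in Sect. A.3. Eq. (A.11) applies because $L-\theta\ge s_0\ge m$. Also $Q[L'-\theta<\varepsilon]\le C\varepsilon$ for $\varepsilon\le1$. So the negative part of $\log Z$ has a bounded second moment under $Q$, and
$$E_Q[\log Z;\,\Omega_\delta^c]\ge-C\sqrt{\varepsilon_\delta}.$$

On $\Omega_\delta$, continuity of $\varphi$ gives
$$Z\ge(1-o(1))\,\kappa\,\varphi(\theta/L)\int_{-K}^Ke^{-\Delta_{\theta+r}}\,\mathbf 1\{\Delta_{\theta+r}\le H\}\,dr .$$
The integral lies between $D/e$ and $2K$, so its logarithm is uniformly integrable. Applying Lemma 4(a) and then letting $\delta\to0$, we find that $\liminf E_Q\log Z$ is at least the left side of (B.4).

By Lemma 3(b), the plan is satisficing for large $L$. So is the larger schedule without the indicator, whose cost is $\kappa e^{-m}L$. This proves Theorem 2(b).

Taking $\varphi=\varphi_\zeta$ gives the upper bound on $c_{\rm exp}$. For $c_{\rm det}$, take $\varphi$ proportional to $\min(j,\max(\nu,1/j))$. Then $S(\varphi)\to S(\nu)$ as $j\to\infty$, by dominated convergence.

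*Lower bound for deterministic plans.* Take satisficing deterministic plans of cost $\kappa_Le^{-m}L$. As before, we may assume that $\kappa_L\to\kappa\in(0,\infty)$. For large fixed $B$, Eq. (A.5) with $b=m-B$ gives
$$P[G\ge1,\ M<m-B]\le Ce^{-B/2}L^{-1/2},$$
with $C$ independent of $B$. Combining this with Lemma 3(a), we get
$$\liminf E_Q\min\{\log(Z+1/L),B\}\ge-Ce^{-B/2}.\tag{B.5}$$

Fix $\delta,\eta,K$, take $\varphi=\nu$, and define on $\Omega_\delta$
$$Y=\kappa\,\varphi(\theta/L)\Big(\eta+\int_{-K}^Ke^{-\Delta_{\theta+r}}\,dr\Big).$$
We claim that
$$\limsup E_Q\Big[\frac{Z+1/L}Y;\ \Omega_\delta\Big]\le1+C_{\delta,\eta}K^{-1/2}.\tag{B.6}$$

On $\Omega_\delta$, we have $Y\ge c_{\delta,\eta}$, and the density of $\theta$ is at most $C_\delta/L$. By Lemma 4(b), payments with $|t-\theta|>K$ contribute at most
$$e^m|U|\,\frac{C_{\delta,\eta}}L\int_{|r|>K}|r|^{-3/2}\,dr\le C_{\delta,\eta}K^{-1/2}.$$

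For the remaining payments, the factor $\nu(\theta/L)$ in $Y$ cancels the same factor in the density of $\theta$. Thus Lemma 4(a) gives, uniformly in $t$,
$$E_Q\Big[\frac{e^{-\Delta_t}}Y;\ |t-\theta|\le K,\ \Omega_\delta\Big]\le\frac1{\kappa L}\Big(\int_{-K}^KE\,\frac{e^{-\mathcal R_r}}{\eta+J_{K,\infty}}\,dr+o(1)\Big)\le\frac{1+o(1)}{\kappa L}.$$
Integrating against $e^mU$ proves (B.6).

In (B.5), use the bound $B$ outside $\Omega_\delta$, and the inequality $\log z\le\log Y+z/Y-1$ on $\Omega_\delta$. By (B.6) and Lemma 4(a),
$$\begin{aligned}-Ce^{-B/2}\le{}&(B+1)\varepsilon_\delta+C_{\delta,\eta}K^{-1/2}\\&+(1-\varepsilon_\delta)\big(\log\kappa+E\log(\eta+J)\big)+E_Q[\log\varphi(\theta/L);\,\Omega_\delta].\end{aligned}$$
Let $K\to\infty$, $\eta\to0$, $\delta\to0$ and $B\to\infty$, in that order. We obtain
$$\kappa\ge e^{S(\varphi)}/J_* .\tag{B.7}$$
Since $\varphi=\nu$, this is the lower bound on $c_{\rm det}$.

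*Lower bound for exponential plans.* Now let $U(dt)=\kappa_Le^{-m}\varphi_{\zeta_L}(t/L)\,dt$. Pass to a subsequence with $\zeta_L\to\zeta\in[-\infty,\infty]$.

If $\zeta$ is finite, use $\varphi=\varphi_\zeta$ in the definition of $Y$. On every path in $\Omega_\delta$, payments with $|t-\theta|\le K$ contribute at most $(1+o(1))Y$ to $Z$. The estimate for the other payments is unchanged. Thus (B.6) and (B.7) hold with this $\varphi$.

If $\zeta$ is infinite, then $\varphi_{\zeta_L}\to0$ uniformly on compact subsets of $(0,1)$. The same reasoning gives (B.7) for every positive constant function $\varphi$, which contradicts $\kappa<\infty$. This completes the proof of Theorem 2. ∎

## Appendix C: Brownian estimates and the driftless case

**Proof of Lemma 1.** (a) The upper bound on $f$ follows from (A.3). The law of $(M-\mu^+L)/\Sigma$ depends only on $\gamma=\mu\sqrt L$. By (2) and (A.3), its density is positive and jointly continuous in $(\gamma,z)$ on $\{z>-\gamma^+\}$.

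By (A.3) and the asymptotics of the Gaussian tail, this density converges locally uniformly to the standard normal density as $\gamma\to+\infty$. As $\gamma\to-\infty$, it converges locally uniformly to $2e^{-2z}$ on $z>0$.

Its $\alpha$-quantile $z_\gamma$ is therefore continuous on $[-\infty,\infty]$ and lies in the interior of the support. By compactness, the density is bounded below on an interval of fixed length centered at $z_\gamma$.

Finally, $m\Lambda/\Sigma^2$ equals $z_\gamma$ for $\gamma\le0$, and $(\gamma+z_\gamma)/\max(1,\gamma)$ for $\gamma\ge0$. It extends to a positive continuous function on $[-\infty,\infty]$. Hence $m\asymp\Sigma^2/\Lambda\ge\Sigma$, and (a) follows for small $c_0$.

(b) We have $x\ge c\Sigma^2/\Lambda\ge c\Sigma$. If $\mu>0$ and $s\ge x/(2\mu)$, dropping the Gaussian exponential gives
$$p_s(x)\le C\sqrt{\mu/x},\qquad n_s(x)\le C\mu\sqrt{\mu/x}.$$
The claim follows from $\mu\le1/\Lambda$. In all other cases, $(x-\mu s)^2\ge x^2/4+(\mu^-s)^2$. This gives $p_s(x)\le C/x$ and $n_s(x)\le Cx^{-2}e^{-(\mu^-)^2s/2}$, which suffices.

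(c) If $\gamma\le1$, then $\Sigma=\Lambda$ and $m\le C\Lambda$. If $\gamma>1$, the Gaussian tail bound shows that the subtracted term in (1) is at most $1/\gamma$. Hence $\alpha\le\Phi(z_\gamma)\le\alpha+1/\gamma$. Since $z_\gamma$ is bounded,
$$m-q=\sqrt L\,\big(z_\gamma-\Phi^{-1}(\alpha)\big)\le C\sqrt L/\gamma=C\Lambda .\qquad∎$$

**Proof of Lemma 4.** By (F1), the two sides of the minimum are independent. Each is the norm of a Brownian bridge in $\mathbb R^3$ from $0$ to $x\mathbf e_1$ of length $s$, where $\delta L\le s\le L$ and $c_\delta\sqrt L\le x\le C_\delta\sqrt L$.

(a) On $[0,K]$, this bridge has density
$$\Big(\frac s{s-K}\Big)^{3/2}\exp\Big(\frac{x^2}{2s}-\frac{|x\mathbf e_1-\mathbf W_K|^2}{2(s-K)}\Big)$$
with respect to Wiener measure. For each value of $\mathbf W_K$, the density tends to $1$ uniformly in the allowed $(s,x)$. Scheffé's lemma gives the claim.

(b) At time $r$, the bridge is Gaussian with mean $(r/s)x\mathbf e_1$ and variance $v=r(s-r)/s$ in each coordinate. If $r\le s/2$, its density is at most $Cr^{-3/2}$. This suffices because $e^{-|\mathbf z|}$ is integrable on $\mathbb R^3$.

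If $r>s/2$, its density on the ball $|\mathbf z|\le x/4$ is at most $Cv^{-3/2}e^{-x^2/(32v)}\le Cx^{-3}$. The complement of the ball contributes at most $e^{-x/4}$. The expectation is thus at most $C_\delta L^{-3/2}\le C_\delta r^{-3/2}$. ∎

**Proof of the Corollary.** For $\gamma=0$ we have $\bar a(t)=(2\pi t)^{-1/2}$ and
$$\nu(t)=\frac{\bar m}{\sqrt{2\pi t}\,(1-t)^{3/2}}\exp\Big(-\frac{\bar m^2t}{2(1-t)}\Big).$$
The substitution $z^2=\bar m^2t/(1-t)$ identifies this as the density of $\tau$. The first limit follows from Theorem 2 and the identity
$$S(\nu)-S(\lambda)=\tfrac12E\log(2\pi\tau).$$

Now let $\alpha\to0$, so that $\bar m\sim\alpha\sqrt{\pi/2}$. Since $E\log\mathcal N^2=-\gamma_E-\log2$, we have
$$E\log\tau\to0,\qquad E\log(1-\tau)=2\log\bar m+\gamma_E+\log2+o(1).$$
The formula for $\nu$ gives
$$S(\nu)=-\log\bar m+\tfrac12\log(2\pi e)+\tfrac12E\log\tau+\tfrac32E\log(1-\tau),$$
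and hence
$$e^{S(\nu)}\sim4\sqrt\pi\,e^{(1+3\gamma_E)/2}\,\bar m^2 .\tag{C.1}$$

Put $\varepsilon=E(1-\tau)$. Substituting $\mathcal N=\bar my$ in this expectation shows that $\varepsilon\sim\bar m\sqrt{\pi/2}$. Moreover,
$$e^{S(\varphi_\zeta)}=e^{\zeta\varepsilon}\,\frac{1-e^{-\zeta}}\zeta .$$
At $\zeta=1/\varepsilon$, this is at most $e\varepsilon$. For any fixed $\zeta_0>0$, it is at least $(1-e^{-\zeta_0})\,e\varepsilon$ on $\zeta\ge\zeta_0$, and it stays bounded away from zero on $\zeta\le\zeta_0$. Its minimum is therefore asymptotic to $e\varepsilon$. Dividing by (C.1) gives the last formula of the Corollary. ∎
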